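# A Converse to the Generalization Bounds of Stochastic Gradient Descent for Wide and Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Gu (2019) proved that a wide ReLU network trained by one pass of stochastic gradient descent (SGD) generalizes if a neural tangent model of small norm classifies the data. We prove a converse that holds on every data distribution, for every depth $L\ge3$ and at polynomial width $m$. With step size $2/(m(L+1))$, the expected 0-1 error tends to zero if and only if the regularized loss of the neural tangent kernel (NTK) does. For a quantitative version, suppose that the classes are balanced and that every function of NTK norm at most $R$ misses unit margin on a constant fraction of the data. Then, within the stable range of step sizes, every constant step size needs $\Omega(LR^2)$ examples and every schedule needs $\Omega(\sqrt L R)$. The first bound is tight on each such distribution that is separable at norm $O(R)$. The dependence on $R$ in the second is attained, up to logarithms, by a single step size drop. As an application, the depth dependence of the sample complexity under random feature separability improves from $4^L$ to $L$, and no further.

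## 1 Introduction

Generalization bounds for wide neural networks usually compare the trained network with a kernel or random feature class (Daniely, 2017; Jacot et al., 2018; Arora et al., 2019a). Cao and Gu (2019) bound the 0-1 error of SGD on an $L$-layer ReLU network by the best cross-entropy loss in a neural tangent class of radius $R$, plus $O(LR/\sqrt n)$. Later work obtained rates of order $1/n$ (Ji and Telgarsky, 2020; Chen et al., 2021; Li et al., 2025).

Cao and Gu interpret their bound as a measure of the "classifiability" of a distribution, and they ask for sample complexity lower bounds. An upper bound alone does not justify this interpretation. The 0-1 error depends only on the sign of the network, so SGD might succeed with tiny margins on distributions where every margin bound is vacuous.

The lower bounds we know of do not exclude this possibility. Those for linear classification and tangent kernels construct particular hard distributions (Hazan et al., 2014; Wei et al., 2019; Shamir, 2021; Schliserman and Koren, 2023). Lower bounds that hold instance by instance concern the square loss (Zou et al., 2021) or the distance to a minimizer (Ding et al., 2019). The closest converse is due to Malach et al. (2021). For general models with zero initial output, they show that if gradient descent succeeds under adversarial gradient errors, then the tangent kernel has an inverse-polynomial advantage over the null predictor. That conclusion is much weaker than the hypothesis of the upper bounds.

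In this paper we bound the 0-1 error of SGD from below on an arbitrary distribution. The key observation is that the deep ReLU NTK is pointwise at least a constant fraction of its diagonal. Each stochastic update therefore moves all predictions, and the sampling noise of the last updates flips small margins. Our main contributions are as follows.

- We show that, at the natural step size, SGD has small error if and only if a population form of the bound of Cao and Gu is small. Neither separability nor class balance is assumed.
- We prove sample complexity lower bounds for each individual distribution. They are of order $LR^2$ for constant step sizes and $\sqrt LR$ for arbitrary schedules.
- We construct distributions on which one step size drop learns from $n$ examples, while every constant step size needs $\tilde\Omega(n^2)$. Step size decay can thus beat the neural tangent bound quadratically, and never by more.
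- We show that separability by random ReLU features with margin $\gamma$ gives worst-case error $\tilde\Theta(L/(\gamma^2n))$. The bound of Cao and Gu is $\tilde O(2^L/(\gamma\sqrt n))$.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between lines. We write $\mathrm{poly}(\cdot)$ for a fixed polynomial that does not depend on the distribution or its dimension. We set $z_\pm=\max\{\pm z,0\}$.

## 2 Problem Setup

We use the setting of Cao and Gu (2019). Let $\mathcal D$ be a distribution on $S^{d-1}\times\{\pm1\}$. With $\sigma(z)=z_+$, the network of width $m$ is

$$f_W(x)=\sqrt m\,W_L\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots).$$

Let $\ell(z)=\log(1+e^{-z})$, and define

$$L_{\mathcal D}(f)=\mathbb E_{\mathcal D}\,\ell(yf(x)),\qquad \mathcal E_s(f)=\mathbb P_{\mathcal D}(yf(x)<s),\qquad L^{0-1}_{\mathcal D}(W)=\mathcal E_0(f_W).$$

> **Algorithm 1 (one-pass SGD).**
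> 1. Draw the entries of $W^{(1)}$ independently, from $N(0,2/m)$ in layers $l<L$ and from $N(0,1/m)$ in layer $L$.
> 2. For $t=1,\dots,n$, draw $(x_t,y_t)\sim\mathcal D$ and set $W^{(t+1)}=W^{(t)}-\eta_t\nabla_W\ell(y_tf_{W^{(t)}}(x_t))$.
> 3. Output the last iterate $W^{(n+1)}$, or a uniform draw $\hat W$ from $W^{(1)},\dots,W^{(n)}$.

Expected errors are taken over all the randomness of the algorithm.

To define the NTK, let $\varphi(\rho)=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$. Put $\rho_1=\rho=\langle x,x'\rangle$ and $\rho_{l+1}=\varphi(\rho_l)$. Then

$$\tilde\Theta_L=\sum_{l=1}^L\rho_l\prod_{j=l}^{L-1}\varphi'(\rho_j),\qquad \Theta=\frac{\tilde\Theta_L+\rho_L}{2},\qquad K:=\Theta(x,x)=\frac{L+1}2 .$$

This is the kernel of Definition 3.7 in Cao and Gu (2019). We also regard it as a function of $\rho$. Its reproducing kernel Hilbert space is $\mathcal H$, with norm $\|\cdot\|_\Theta$.

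## 3 Main Results

The following assumption is in force throughout.

**Assumption 3.1.** Either $L\ge3$, or $L=2$ and all inputs have nonnegative inner products. The step sizes are $\eta_t=\lambda_t/(mK)$ with deterministic $\lambda_t\in(0,8]$.

The step sizes may be tuned to $\mathcal D$, $n$ and $L$. Since $\ell''\le1/4$, the value $8$ is the usual stability limit for the linearized loss. The range includes the step size of Cao and Gu whenever their term $LR/\sqrt n$ is at most one.

**Definition 3.2.** The regularized NTK loss, the NTK margin error and the class balance of $\mathcal D$ are

$$\Phi_n=\inf_{f\in\mathcal H}\Big\{L_{\mathcal D}(f)+\frac{K\|f\|_\Theta^2}{n}\Big\},\qquad q(R)=\inf_{\|f\|_\Theta\le R}\mathcal E_1(f),\qquad b=\min_{\pm}\mathbb P_{\mathcal D}(y=\pm1).$$

### 3.1 A Two-Sided Expected 0-1 Error Bound

**Theorem 3.3.** Let $\lambda_t\equiv1$ and $m\ge\mathrm{poly}(n,L)$. For every $\mathcal D$,

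$$\exp\big(-C\Phi_n^{-C}\big)\ \le\ \mathbb E\big[L_{\mathcal D}^{0-1}(\hat W)\big]\ \le\ C\,\Phi_n\log^2(2/\Phi_n).$$

Hence, along any sequence of distributions, dimensions and depths, the expected error tends to zero if and only if $\Phi_n\to0$.

**Remark 3.4.** The quantity $\Phi_n$ is a population, infinite-width form of the bound of Cao and Gu, optimized over the radius. Their radius $R$ applies to each layer and allows total norm $\sqrt LR$. Our penalty therefore corresponds to the square of their term $LR/\sqrt n$. The upper bound uses a standard regret argument (Srebro et al., 2010; Chen et al., 2021). The new part is the lower bound.

### 3.2 Sample Complexity Lower Bounds

The next theorem covers every step size in the stable range. Its conclusion is linear in the margin error.

**Theorem 3.5.** Fix any $\mathcal D$ and $R>0$ with $b>0$ and $q=q(R)>0$. Let $m\ge\mathrm{poly}(n,L,1/b,1/q)$. Then

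$$\mathbb E\big[L_{\mathcal D}^{0-1}(W^{(n+1)})\big]\ge c\,bq$$

in each of the following cases:

1. the step size is constant and $n\le c\,b^2q\,LR^2$;
2. the schedule is arbitrary and $n\le c\,b\sqrt L\,R$.

**Corollary 3.6.** Under the same width condition, every constant step size and every $n$ satisfy

$$\mathbb E\big[L_{\mathcal D}^{0-1}(\hat W)\big]\ge c\,bq\,\min\Big\{1,\frac{b^2q\,LR^2}{n}\Big\}.$$

Conversely, suppose that $\mathcal E_1(f^*)=0$ for some $f^*$ with $\|f^*\|_\Theta\le R_*$. Then $\lambda_t\equiv1$ and $m\ge\mathrm{poly}(n,L)$ give

$$\mathbb E\big[L_{\mathcal D}^{0-1}(\hat W)\big]\le C\,\frac{LR_*^2}{n}\log^4\Big(2+\frac n{LR_*^2}\Big).$$

**Remark 3.7.** Suppose that $b$, $q(R)$ and $R/R_*$ are bounded below. This means that the classes are balanced and that the margin is not determined by a tiny part of the data. On *each* such distribution, and for small $\epsilon$, the best constant step size needs $\Theta(LR_*^2/\epsilon)$ examples for $\hat W$ to reach error $\epsilon$, up to powers of $\log(1/\epsilon)$.

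**Remark 3.8.** Let $\mathcal D$ be uniform on a finite set with invertible NTK matrix $\mathbf\Theta$. Then $q(R)$ is the smallest fraction of points whose deletion leaves

$$\inf_{\tilde y_iy_i\ge1}\tilde{\mathbf y}^\top\mathbf\Theta^{-1}\tilde{\mathbf y}\le R^2 .$$

This is the quantity in Corollary 3.10 of Cao and Gu (2019). Their bound becomes informative at $n\approx L^2R^2$, while the true threshold in the setting of Remark 3.7 is $LR^2$.

The obstruction is algorithmic. For two nearby points with opposite labels, Theorem 3.5 requires arbitrarily many steps, although seeing both points determines the classifier.

### 3.3 The Gain from Step Size Decay

The quadratic gap between the two cases of Theorem 3.5 is real.

**Theorem 3.9.** Fix $L\ge2$. For all large even $n$ there are a distribution $\mathcal D_n$ and a schedule with a single drop such that:

1. $b=1/2$ and $q(c_Ln/\log^3n)\ge1/8$, where $c_L>0$ depends only on $L$;
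2. for $m\ge\mathrm{poly}(n,L)$, we have $\mathbb E[L^{0-1}_{\mathcal D_n}(W^{(n+1)})]\to0$ as $n\to\infty$.

**Remark 3.10.** By Theorem 3.5, reaching a small constant error on $\mathcal D_n$ takes $\Omega(n^2/\log^6n)$ examples with any constant step size. It takes $\Omega(n/\log^3n)$ examples with any schedule.

Cao and Gu suggest the decaying schedules of Jain et al. (2019) as a route to last-iterate bounds. Our results determine the largest polynomial gain in $R$ that such a change can bring. For benefits of decay under the square loss, see Ge et al. (2019) and Bordelon and Mori (2026).

## 4 Proof of Main Theory

We normalize the kernel by setting $k=\Theta/K$, $k_x=k(x,\cdot)$ and $\|g\|=\sqrt K\|g\|_\Theta$. Then $\|k_x\|=1$ and $|g(x)|\le\|g\|$. The lemmas of this section are proved in Appendix B.

**Lemma 4.1.** The kernel has the following properties.

1. There is an absolute constant $\kappa>0$ such that $k(x,x')\ge\kappa$ on the support of $\mathcal D$.
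2. For $|\rho|\le1/2$, we have $|\Theta'(\rho)|\le C$.
3. Both $\varphi$ and $\Theta-c\varphi$ are power series in $\rho$ with nonnegative coefficients. In particular, they are positive semidefinite kernels.
4. For $0<r\le1/2$, we have $k(1-r^2)\ge1-C_Lr$ and $k'(1-r^2)\ge c_L/r$. Only these two constants depend on $L$.

Let $p(z)=-\ell'(z)=1/(1+e^z)$. We use the elementary bounds

$$p\le\min\{1,\ell\},\qquad |p'|\le\min\{p,1/4\},\qquad p(z+v)\le e^{|v|}p(z).\tag{4.1}$$

Write $f_0=f_{W^{(1)}}$. Negating the last layer shows that $f_0$ and $-f_0$ have the same law. Given the hidden layers, $f_0(x)$ is $N(0,V)$. Here $V$ is distributed as a product of $L-1$ independent variables of mean $1$ and variance $5/m$. For $m\ge20L$ we have $\mathrm{Var}\,V\le10L/m$, and so

$$\mathbb Ef_0(x)^2=1,\qquad \mathbb P(|f_0(x)|>v)\le2e^{-v^2/4}+\frac{10L}m,\qquad \mathbb P(yf_0(x)<0)\ge\frac14.\tag{4.2}$$

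We compare the network with kernel SGD, started from $f_0$ and run on the same examples:

$$f_t=f_0+g_t,\qquad g_1=0,\qquad g_{t+1}=g_t+\lambda_tp_ty_tk_{x_t}.\tag{4.3}$$

Here $z_t=y_tf_t(x_t)$ and $p_t=p(z_t)$. Expanding the square gives

$$\|g_{t+1}\|^2=\|g_t\|^2+\lambda_tp_t\big(2z_t-2y_tf_0(x_t)+\lambda_tp_t\big).\tag{4.4}$$

Let $\Lambda=\sum_{t\le n}\lambda_t$ and $\bar\Lambda=\min\{1,\Lambda\}$.

**Lemma 4.2.** Let $\zeta\in(0,1]$, $s\ge\zeta\bar\Lambda$ and $m\ge\mathrm{poly}(n,L,1/\zeta)$. For all $t\in[n+1]$,

$$\mathbb E\,\mathcal E_{-s}(f_t)-\zeta\le\mathbb E\,L^{0-1}_{\mathcal D}(W^{(t)})\le\mathbb E\,\mathcal E_s(f_t)+\zeta .$$

### 4.1 Proof of Theorem 3.3

Write $\Phi=\Phi_n$ and $\epsilon=\mathbb E L^{0-1}_{\mathcal D}(\hat W)$. Taking $f=0$ gives $\Phi\le\log2$. Considering the cases $\|f\|\ge1$ and $\|f\|<1$ gives $\Phi\ge\ell(1)/n$.

**Upper bound.** For $h\in\mathcal H$, convexity and $p_t^2\le\ell(z_t)$ yield

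$$\|g_{t+1}-h\|^2\le\|g_t-h\|^2+2\ell\big(y_t(f_0+h)(x_t)\big)-\ell(z_t).$$

Choose $f$ with $L_{\mathcal D}(f)+\|f\|^2/n\le2\Phi$, and take $h=Mf$ with $M=2\log(2/\Phi)>1$. Fix $(x,y)$, and put $z=yf(x)$ and $v=|f_0(x)|$.

If $z<1$, then $\mathbb E\ell(Mz-v)\le2+Mz_-\le CM\ell(z)$. If $z\ge1$, then (4.2) and Cauchy–Schwarz give

$$\mathbb E\ell(Mz-v)\le e^{-M/2}+2\,\mathbb P(v>M/2)^{1/2}\le Ce^{-M/2}+1/n.$$

Telescoping now gives $\frac1n\sum_t\mathbb EL_{\mathcal D}(f_t)\le CM^2\Phi$. Since $\mathcal E_1\le L_{\mathcal D}/\ell(1)$, Lemma 4.2 with $s=1$ and $\zeta=1/n$ proves the upper bound.

**Lower bound.** We show that both classes often contain many points of bounded margin. A run of examples from one class then causes mistakes on the other. Define

$$a_t^\pm=\mathbb E_{\mathcal D}\big[p(yf_t(x))\mathbf 1\{y=\pm1\}\big],\qquad \bar a=\frac1n\sum_{t\le n}\mathbb E[a_t^++a_t^-]=\frac1n\sum_{t\le n}\mathbb Ep_t .$$

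*Step 1: $\Phi\le12\sqrt{\bar a}$.* By (4.4), for every $t\le n+1$,

$$\|g_t\|^2+2\sum_{u<t}p_u(z_u)_-\le Y:=\sum_{u\le n}p_u\big(2(z_u)_++2|f_0(x_u)|+1\big).$$

Since $p(z)z_+\le\sqrt{p(z)}$, Cauchy–Schwarz gives $\mathbb EY\le5n\sqrt{\bar a}$. Since $\ell(z)\le2p(z)(1+z_-)$, we also get $\frac1n\sum_t\mathbb EL_{\mathcal D}(f_t)\le7\sqrt{\bar a}$.

Let $\bar g=\frac1n\sum_t\mathbb Eg_t\in\mathcal H$. Because $\mathbb Ef_0(x)=0$, Jensen's inequality gives $L_{\mathcal D}(\bar g)\le7\sqrt{\bar a}$ and $\|\bar g\|^2/n\le5\sqrt{\bar a}$. This proves the claim.

*Step 2: both $a_t^+$ and $a_t^-$ are often large.* Update $t$ raises each margin in class $y_t$ by an amount in $[\kappa p_t,p_t]$. It lowers each margin in the other class by at most $p_t$. By (4.1),

$$\mathbb E\big[L_{\mathcal D}(f_{t+1})-L_{\mathcal D}(f_t)\mid f_t\big]\le-\frac\kappa e\big((a_t^+)^2+(a_t^-)^2\big)+2e\,a_t^+a_t^- .$$

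Sum over $t$, and use $\mathbb EL_{\mathcal D}(f_0)\le2$ and Step 1. For $\alpha=c\Phi^4$ with $c$ small enough,

$$\frac1n\sum_{t\le n}\mathbb E\min\{a_t^+,a_t^-\}\ge\frac{\kappa\bar a^2}{4e^2}-\frac1n\ge5\alpha-\frac1n .$$

Set $T=\lceil\alpha^{-1}(e^2/\alpha)^{2/\kappa}\rceil$, and assume for now that $n\ge T/\alpha$. Let $G_t$ be the event $\min\{a_t^+,a_t^-\}\ge2\alpha$. The last display gives $\sum_{t\le n}\mathbb P(G_t)\ge2\alpha n$, and therefore $\sum_{t\le n-T}\mathbb P(G_t)\ge\alpha n$.

*Step 3: a run of negative examples.* On $G_t$, each of the sets $A^\pm=\{(x,\pm1):p(\pm f_t(x))\ge\alpha\}$ has mass at least $\alpha$. On $A^+$ we have $f_t\le\log(1/\alpha)$.

With conditional probability at least $\alpha^T$, examples $t,\dots,t+T-1$ all lie in $A^-$. Let $S$ be the sum of their weights $p_u$. By (4.1), each weight is at least $\alpha e^{-S}$. Hence $e^{2S}\ge Se^S\ge T\alpha$, which gives $\kappa S\ge2+\log(1/\alpha)$. Every prediction falls by at least $\kappa S$, so $f_{t+T}\le-2$ on $A^+$.

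It follows that $\frac1n\sum_{t\le n}\mathbb E\mathcal E_{-1}(f_t)\ge\alpha^{T+2}$. Lemma 4.2 then gives $\epsilon\ge\alpha^{T+2}-1/n$.

By (4.2), the first iterate alone gives $\epsilon\ge1/(4n)$ for every $n$. Thus $\epsilon\ge\alpha^{T+2}/5$ when $n\ge T/\alpha$, and $\epsilon\ge\alpha/(4T)$ otherwise. Both quantities are at least $\exp(-C\Phi^{-C})$. ∎

### 4.2 Proof of Theorem 3.5

Let $a(f)=\mathbb E_{\mathcal D}\,p(yf(x))$. The next lemma concerns a final window whose expected movement is of constant order. It shows that the noise in this window turns small margins into mistakes.

**Lemma 4.3.** There are absolute constants $\theta,c_1\in(0,1/9)$ with the following property. Fix $\tau\in[n]$, an integer $T\ge n-\tau+1$, and a function $f_\tau$ such that

$$a(f_\tau)\sum_{u>\tau}\lambda_u\le\theta,\qquad a(f_\tau)\sum_{u\ge\tau}\lambda_u\ge e^{-8}\theta\bar\Lambda.\tag{4.5}$$

Run updates $\tau,\dots,n$ of kernel SGD from $f_\tau$, and put $s=c_1b\bar\Lambda/\sqrt T$. Then

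$$\mathbb E\,\mathcal E_{-s}(f_{n+1})\ge c_1b\inf_{\|h\|\le9\bar\Lambda}\mathcal E_{2s}(f_\tau+h).$$

To relate the right-hand side to $q(R)$ we must remove $f_0$, over whose norm in $\mathcal H$ we have no control. We cancel it against a second run started from $-f_0$. This resembles the symmetrized initialization of Chizat et al. (2019), but here it is used only in the proof.

*Proof of Theorem 3.5.* In case 1, with $\lambda_t\equiv\lambda$, take $T=\min\{n,\lceil1/(\lambda q)\rceil\}$. Then $(1+\Lambda)T\le10n/q$. In case 2, take $T=n$, so that $(1+\Lambda)T\le9n^2$. If $c$ is small enough, both cases give

$$\sqrt{(1+\Lambda)T}\le\frac{c_1b\sqrt KR}{121},\qquad\text{and either } T=n\text{ or }\sum_{u>n-T}\lambda_u\ge\frac1q.\tag{4.6}$$

Let $s$ be as in Lemma 4.3, and let $\epsilon=\mathbb E\mathcal E_{-s}(f_{n+1})$. We show that $\epsilon\ge c_1bq/10$. We may assume $\epsilon\le q/20$.

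*Step 1: a norm bound.* By (4.4) and $zp(z)\le1/2$, we have $\mathbb E\max_t\|g_t\|^2\le11\Lambda$. Also $\|g_t\|\le\Lambda$ always. Hence, with probability at least $9/10$,

$$\max_t\|g_t\|\le B:=\min\{\Lambda,\sqrt{110\Lambda}\}.$$

Since $\bar\Lambda\le B\le11\bar\Lambda\sqrt{1+\Lambda}$, condition (4.6) gives

$$(2B+9\bar\Lambda)/s\le\sqrt KR.\tag{4.7}$$

*Step 2: the window.* Let $\tau$ be the first $t\in[n]$ with $a(f_t)\sum_{u>t}\lambda_u\le\theta$. It exists because $t=n$ qualifies. The event $\{\tau=t\}$ is determined before example $t$ is drawn.

If $\tau>1$, then minimality and $a(f_\tau)\ge e^{-8}a(f_{\tau-1})$ imply (4.5). If $\tau=1$, then (4.5) holds whenever $a(f_0)\ge1/2$.

*Step 3: cancelling the initialization.* Let $-f_0+g'$ be the last iterate of kernel SGD started from $-f_0$ and run on independent examples. It has the same law as $f_{n+1}$. Let $A$ be the event

$$a(f_0)\ge\tfrac12,\qquad\|g_\tau\|\le B,\qquad\|g'\|\le B,\qquad\mathcal E_{-s}(-f_0+g')\le q/2 .$$

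The first condition has probability at least $1/2$, because $a(f_0)+a(-f_0)=1$. Each of the others fails with probability at most $1/10$. Thus $\mathbb P(A)\ge1/5$.

On $A$, let $\|h\|\le9\bar\Lambda$. By (4.7), the function $(g_\tau+h+g')/s$ has $\Theta$-norm at most $R$. Since $g_\tau+h+g'=(f_\tau+h)+(-f_0+g')$,

$$q\le\mathcal E_s(g_\tau+h+g')\le\mathcal E_{2s}(f_\tau+h)+q/2.\tag{4.8}$$

*Step 4: applying Lemma 4.3.* On $A$, taking $h=0$ in (4.8) gives $a(f_\tau)\ge p(1)q/2\ge q/8$. Hence $\sum_{u>\tau}\lambda_u\le8\theta/q<1/q$. By (4.6), this forces $n-\tau+1\le T$.

Condition on $f_0$, on the second run, and on the examples before $\tau$. This determines $A$ and leaves the remaining examples independent with law $\mathcal D$. Lemma 4.3 and (4.8) give

$$\epsilon\ge\mathbb P(A)\,c_1b\,q/2\ge c_1bq/10 .$$

Lemma 4.2 with $\zeta=c_1b\min\{n^{-1/2},q/20\}$ transfers the bound to the network. ∎

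### 4.3 Proof of Corollary 3.6

Let $n_0=\lfloor cb^2qLR^2\rfloor$. By Theorem 3.5 and (4.2), each of the first $\min\{n,n_0+1\}$ iterates has expected error at least $cbq$. Averaging gives the lower bound.

For the upper bound, put $u=LR_*^2/n$. Using $\log(2+1/u)f^*$ in the definition of $\Phi_n$ gives $\Phi_n\le Cu\log^2(2+1/u)$. Now apply Theorem 3.3, noting that $v\log^2(2/v)$ is increasing on $(0,1]$ up to a constant factor. ∎

## 5 Conclusions and Future Work

We have shown that the neural tangent condition of Cao and Gu is necessary for constant-step SGD, distribution by distribution. The resulting sample complexity is $LR^2$, and step size decay can reduce it at most to its square root.

Several gaps remain. The two sides of Theorem 3.3 are far apart quantitatively, and our bounds match only in the setting of Remark 3.7. We have not optimized the absolute constants or the powers of $b$ and $q$. The results do not cover step sizes that adapt to the sample or exceed the stable range, or two-layer networks on negatively correlated inputs.

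## Appendix A Comparison under Random Feature Separability

Call $\mathcal D$ *$\gamma$-separable* if there is a function $w$ with $\|w\|_\infty\le1$ such that

$$y\,\mathbb E_{u\sim N(0,I)}\big[w(u)\sigma(u^\top x)\big]\ge\gamma$$

on its support. This is Assumption A.1 of Cao and Gu (2019). Under it they obtain sample complexity $\tilde O(4^L\gamma^{-2}\epsilon^{-2})$.

Bietti and Bach (2021) compare deep and shallow kernels at fixed depth. We need constants that are uniform in depth and dimension, and Lemma 4.1 provides them.

**Corollary A.1.** Let $L\ge3$, $0<\gamma\le1/4$ and $m\ge\mathrm{poly}(n,L)$. For every $\gamma$-separable $\mathcal D$, the choice $\lambda_t\equiv1$ gives

$$\mathbb E\big[L^{0-1}_{\mathcal D}(\hat W)\big]\le\frac{CL}{\gamma^2n}\log^4\Big(2+\frac{\gamma^2n}L\Big).$$

For some $\gamma$-separable $\mathcal D$, every constant step size gives expected error at least $c\min\{1,L/(\gamma^2n)\}$.

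*Proof.* We have $\varphi(\langle x,x'\rangle)=2\mathbb E[\sigma(u^\top x)\sigma(u^\top x')]$. So the separating function has norm at most $1$ in the Hilbert space of $\varphi$. By Lemma 4.1(3), its $\Theta$-norm is at most $C$. Corollary 3.6 with $R_*=C/\gamma$ gives the upper bound.

For the lower bound, let $v=\sqrt{2\pi}\gamma$, so that $v^2\le1/2$. Let $N\ge L/\gamma^2$ be a multiple of $4$. Take the uniform distribution on

$$x_j=vy_je_0+\sqrt{1-v^2}\,e_j,\qquad j\in[N],$$

where the $e_j$ are orthonormal and half of the labels are positive. The choice $w(u)=\mathrm{sign}(u^\top e_0)$ yields the function $\langle x,e_0\rangle/\sqrt{2\pi}$. Hence this distribution is $\gamma$-separable.

Suppose that $\mathcal E_1(f)\le1/4$. Then $f$ has unit margin on a set $S$ consisting of $N/4$ points from each class. The element $\mu=|S|^{-1}\sum_{j\in S}y_j\Theta(x_j,\cdot)$ satisfies $\langle f,\mu\rangle_\Theta\ge1$. By Lemma 4.1(2),

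$$\|\mu\|_\Theta^2=\frac{K-\Theta(v^2)}{|S|}+\frac{\Theta(v^2)-\Theta(-v^2)}2\le C\gamma^2 .$$

Thus $q(c/\gamma)\ge1/4$, and Corollary 3.6 applies with $b=1/2$. ∎

The hard distribution is linearly separable with margin at least $\gamma$. The factor $L$ is therefore entirely a cost of depth.

## Appendix B Proofs of Technical Lemmas in Section 4

### B.1 Proof of Lemma 4.1

Let $\vartheta_j=\arccos\rho_j$ and $P_l=\prod_{j<l}(1-\vartheta_j/\pi)=d\rho_l/d\rho$. We first recall the large-depth asymptotics of the angles (see Hayou et al., 2019).

The map $\varphi$ is increasing, and $\rho<\varphi(\rho)<1$ for $\rho<1$. Hence $\vartheta_j\downarrow0$. Taylor expansion gives

$$\vartheta_{j+1}=\vartheta_j-\frac{\vartheta_j^2}{3\pi}+O(\vartheta_j^3),\qquad\text{so}\qquad\frac1{\vartheta_{j+1}}=\frac1{\vartheta_j}+\frac1{3\pi}+O(\vartheta_j).$$

Summing once gives $\vartheta_j\sim3\pi/j$. Summing again gives $\vartheta_j=3\pi/j+O(j^{-2}\log(j+1))$. By monotonicity in $\rho$, this holds uniformly on $[-1,1/2]$, and $\vartheta_j\le C/j$ for all $\rho$. In particular, $\sin\vartheta_j\asymp1/j$ and $P_j\asymp j^{-3}$ uniformly for $|\rho|\le1/2$.

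*Part 1.* The first summand of $\tilde\Theta_L$ is at least $-1/2$, and the others are nonnegative. Also $\rho_l\ge1/\pi$ for $l\ge3$. For $L\ge3$ we therefore have $\Theta\ge\rho_L-1/4\ge1/\pi-1/4>0$.

Each summand with $l\ge\max\{3,L/2\}$ is at least $c$, because $\vartheta_j\le\min\{\pi/2,C/j\}$ for $j\ge2$. Thus we also have $\Theta\ge cL-1/4$. Together the two bounds give $\Theta\ge\kappa K$. For $L=2$ and $\rho\ge0$, we have $\Theta\ge\varphi(\rho)\ge1/\pi$.

*Part 2.* Differentiating $\tilde\Theta_L=\sum_l\rho_lP_L/P_l$ gives

$$\tilde\Theta_L'=LP_L+\sum_{j=1}^{L-1}\frac{P_j}{(\pi-\vartheta_j)\sin\vartheta_j}\sum_{l=1}^j\rho_l\frac{P_L}{P_l}.\tag{B.1}$$

For $|\rho|\le1/2$, the first term is $O(L^{-2})$ and the $j$th term of the sum is $O(j^2/L^3)$. Since $2\Theta'=\tilde\Theta_L'+P_L$, part 2 follows.

*Part 3.* At $\rho=0$, all terms in (B.1) are nonnegative, and those with $j\ge2$ are at least $cj^2/L^3$. Together with the term $LP_L$, this gives $\tilde\Theta_L'(0)\ge c$ for every $L\ge1$.

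Both $\varphi$ and $\varphi'=1/2+\arcsin(\rho)/\pi$ have nonnegative Taylor coefficients. So do $\rho_l$, $P_l$ and $\tilde\Theta_l$. The identity

$$\tilde\Theta_L(\rho)=\rho P_L(\rho)+\tilde\Theta_{L-1}(\varphi(\rho))$$

now shows that $2\Theta-\tilde\Theta'_{L-1}(0)\varphi$ has nonnegative coefficients.

*Part 4.* At $\rho=1-r^2$ we have $\vartheta_j\le\vartheta_1\asymp r$, which gives the first bound. For the second, all terms of (B.1) are nonnegative, and the term $j=l=1$ is at least $c_L/r$. ∎

### B.2 Proof of Lemma 4.2

Draw one further example $(x_{n+1},y_{n+1})$, and condition on all $n+1$ examples. Let $\mathcal B(\omega)=\{W:\max_l\|W_l-W_l^{(1)}\|_F\le\omega\}$. We use two published results.

**(a)** (Cao and Gu, 2019, Lemmas 4.1 and B.3.) Let $\omega\le cL^{-6}(\log m)^{-3}$. With probability at least $1-CnL^2e^{-cm\omega^{2/3}L}$, the following holds for all $i$, all $l$ and all $W,W'\in\mathcal B(\omega)$. We have $\|\nabla_{W_l}f_W(x_i)\|_F\le C\sqrt m$, and

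$$|f_{W'}(x_i)-f_W(x_i)-\langle\nabla f_W(x_i),W'-W\rangle|\le C\omega^{1/3}L^2\sqrt{m\log m}\sum_l\|W_l'-W_l\|_2 .$$

**(b)** (Arora et al., 2019b, Theorem 3.1; Daniely et al., 2016.) Let $x,x'$ be unit vectors and $m\ge\mathrm{poly}(L,1/\varepsilon)\log(2/\delta)$. With probability at least $1-\delta$,

$$|m^{-1}\langle\nabla f_{W^{(1)}}(x),\nabla f_{W^{(1)}}(x')\rangle-\Theta(x,x')|\le\varepsilon .$$

In our scaling, this normalized inner product is the average of the empirical tangent kernel of the first paper and the last-layer kernel of the second. These concentrate at $\tilde\Theta_L$ and $\rho_L$ respectively.

Take $\varepsilon=c\zeta/n^2$ and $\omega=m^{-1/4}$. At polynomial width, (a) and (b) hold for all the examples with probability at least $1-\zeta$. The remainder in (a) is then at most $\varepsilon\sqrt m\max_l\|W_l'-W_l\|_F$. By induction, each layer moves by at most $C\Lambda/\sqrt m\le\omega/2$ in total.

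Let $W\in\mathcal B(\omega/2)$ and $\|U\|_F=\omega/2$. Apply (a) to the pairs $(W,W+U)$, $(W^{(1)},W+U)$ and $(W^{(1)},W)$. This gives

$$|\langle\nabla f_W(x_i)-\nabla f_{W^{(1)}}(x_i),U\rangle|\le2\varepsilon\sqrt m\,\omega .$$

So the two gradients differ in norm by at most $4\varepsilon\sqrt m$.

Now linearize at $W^{(1)}$, insert the SGD updates, and use (b). We obtain

$$|f_{W^{(t)}}(x_t)-f_0(x_t)-\tilde g_t(x_t)|\le C\varepsilon\Lambda,\qquad\tilde g_t:=\sum_{u<t}\lambda_u\,p\big(y_uf_{W^{(u)}}(x_u)\big)y_uk_{x_u}.$$

Thus $\tilde g_t$ follows (4.3) up to an error of norm $C\lambda_t\varepsilon\Lambda$ at step $t$. The update map in (4.3) changes only the coordinate along $k_{x_t}$, where its derivative is $1+\lambda_tp'\in[-1,1]$. It is therefore nonexpansive, and $\|\tilde g_t-g_t\|\le C\varepsilon\Lambda^2$. Since $\Lambda\le8n$,

$$|f_{W^{(t)}}(x_t)-f_t(x_t)|\le C\varepsilon\Lambda(1+\Lambda)\le\zeta\bar\Lambda .$$

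The example $(x_t,y_t)$ is independent of $W^{(t)}$ and $f_t$, so the lemma follows. ∎

### B.3 Proof of Lemma 4.3

All indices range over $\{\tau,\dots,n\}$. Put $f=f_\tau$, $a=a(f)$ and $M=e^9$. Let $\beta\le1/M$ be an absolute constant, to be fixed in Step 4. Set $\theta=\beta/16$ and $\mu=e^{-8}\theta\bar\Lambda$.

Let $I=\{\tau\}$ if $a\lambda_\tau>\theta$, and let $I=\{\tau,\dots,n\}$ otherwise. By (4.5),

$$a\sum_{u\in I}\lambda_u\ge\mu,\qquad a\sum_{v\ne u}\lambda_v\le2\theta\quad\text{for every }u\in I.$$

*Step 1: symmetrization.* Generate example $u$ by drawing two independent candidates $(x_u^\pm,y_u^\pm)$ and selecting one with a uniform sign $\xi_u$. Define

$$w_u=\lambda_u\big[p(y_u^+f(x_u^+))+p(y_u^-f(x_u^-))\big],\qquad J=\{u\in I:y_u^+\ne y_u^-\},\qquad S=\sum_{u\in J}w_u .$$

Then $w_u\le16$ and $\mathbb ES\ge2b\mu$.

Let $G_0$ be the event that some $u^*\in J$ has $\sum_{v\ne u^*}w_v\le\beta$. For $u\in I$, the sum $\sum_{v\ne u}w_v$ is independent of pair $u$ and has mean at most $4\theta=\beta/4$. By Markov's inequality,

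$$\mathbb E[S\mathbf 1_{G_0}]\ge\sum_{u\in I}\mathbb E[w_u\mathbf 1\{u\in J\}]\,\mathbb P\Big(\sum_{v\ne u}w_v\le\beta\Big)\ge\tfrac32b\mu .$$

For $G=G_0\cap\{S\ge b\mu\}$ we get $\mathbb E[S\mathbf 1_G]\ge b\mu/2$. On $G_0$ we have $S\le\min\{17,2\Lambda\}\le17\bar\Lambda$. Hence

$$\mathbb P(G)\ge e^{-8}\theta b/34.\tag{B.2}$$

From now on, condition on candidates for which $G$ holds, and on the signs outside $J$. Fix an index $u^*$ as above. Only the signs $(\xi_u)_{u\in J}$ remain random. Put

$$\varsigma=\Big(\sum_{u\in J}w_u^2\Big)^{1/2}\ge\frac S{\sqrt T}\ge\frac{b\mu}{\sqrt T}.$$

*Step 2: a reference path.* For $\Delta\in\mathcal H$, let

$$U_u^\pm(\Delta)=\lambda_u\,p\big(y_u^\pm(f+\Delta)(x_u^\pm)\big)\,y_u^\pm k_{x_u^\pm}.$$

The true displacement $\Delta_u=f_u-f$ satisfies $\Delta_{u+1}=\Delta_u+U_u^{\xi_u}(\Delta_u)$. Define $\bar\Delta_u$ by the same recursion from $\bar\Delta_\tau=0$, except that steps in $J$ use $\frac12(U_u^++U_u^-)$. This path is deterministic under our conditioning.

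On the ball $\|\Delta\|\le9$, (4.1) shows that $U_u^\pm$ has norm at most $\min\{8,Mw_u\}$ and is $Mw_u$-Lipschitz. Step $u^*$ has length at most $8$, and the other steps have total length at most $M\beta\le1$. By induction, both paths stay in this ball. Each step also has length at most $\lambda_u$. So $h=\bar\Delta_{n+1}$ satisfies $\|h\|\le9\bar\Lambda$.

*Step 3: the difference is nearly a Rademacher sum.* For $u\in J$, let $d_u=\frac12(U_u^+-U_u^-)(\bar\Delta_u)$. The two candidates have opposite labels, so their contributions to $d_u(x)$ have the same sign. Lemma 4.1(1) and (4.1) give

$$\|d_u\|\le Mw_u,\qquad|d_u(x)|\ge\frac{\kappa w_u}{2M}\quad\text{on the support of }\mathcal D.\tag{B.3}$$

Let $D_u=\Delta_u-\bar\Delta_u$ and $r_u=U_u^{\xi_u}(\Delta_u)-U_u^{\xi_u}(\bar\Delta_u)$. Then

$$D_u=\sum_{v\in J,\,v<u}\xi_vd_v+\sum_{v<u}r_v,\qquad\|r_v\|\le Mw_v\|D_v\| .$$

Write $\|X\|_{L^2}=(\mathbb E_\xi\|X\|^2)^{1/2}$. The first sum has $L^2$ norm at most $M\varsigma$. The discrete Grönwall inequality gives

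$$\|D_u\|_{L^2}\le M\varsigma\prod_v(1+Mw_v)\le eM(1+16M)\,\varsigma .$$

We use this bound for every $r_v$ with $v\ne u^*$. For $r_{u^*}$, we use instead that $\|D_{u^*}\|\le2M\beta$ and $w_{u^*}\le\varsigma$. Together these give

$$\Big\|\sum_vr_v\Big\|_{L^2}\le C_0\beta\varsigma,$$

where $C_0$ does not depend on $\beta$.

*Step 4: anti-concentration.* Fix $(x,y)$ in the support, and let $Z=y\sum_{u\in J}\xi_ud_u(x)$. This variable is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By (B.3), its standard deviation is at least $\kappa\varsigma/(2M)$. The Paley–Zygmund inequality gives

$$\mathbb P\big(Z\le-\kappa\varsigma/(4M)\big)\ge3/32 .$$

Fix $\beta\le1/M$ so that $(8MC_0\beta/\kappa)^2\le1/32$. By Chebyshev's inequality, $\|\sum_vr_v\|$ exceeds $\kappa\varsigma/(8M)$ with probability at most $1/32$. Take $c_1=\kappa e^{-8}\theta/(24M)$. With probability at least $1/16$,

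$$yf_{n+1}(x)\le y(f+h)(x)-\frac{\kappa\varsigma}{8M}\le y(f+h)(x)-3s .$$

Integrating over $(x,y)$ gives $\mathbb E_\xi\mathcal E_{-s}(f_{n+1})\ge\mathcal E_{2s}(f+h)/16$. By (B.2), $\mathbb P(G)/16\ge c_1b$, which proves the lemma. ∎

## Appendix C Proof of Theorem 3.9

In this appendix, constants may depend on $L$. Half of the examples will carry a strong signal, and half a much weaker signal in the same direction. The first phase learns the direction from the strong half. The second phase removes the noise that would hide the weak half.

**The distribution.** Let

$$r=n^{-1/2},\qquad\nu=r\log n,\qquad\overline\alpha=n^{-1/4},\qquad\underline\alpha=n^{-3/4}\log^3n,\qquad N=n^3 .$$

Draw $y\in\{\pm1\}$, $\alpha\in\{\overline\alpha,\underline\alpha\}$ and $j\in[N]$ uniformly and independently. With orthonormal vectors $e_0,e_*,e_1,\dots,e_N$, set

$$x=\sqrt{1-r^2}\,e_0+r\big(y\alpha e_*+\sqrt{1-\alpha^2}\,e_j\big).$$

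All inner products between inputs are positive. For two examples with different indices $j$, the kernel value is $\chi(yy'\alpha\alpha')$, where

$$\chi(v)=k(1-r^2+r^2v)=\sum_{i\ge0}\chi_iv^i .$$

By Lemma 4.1(3) and (4), the coefficients are nonnegative and sum to one, and $cr\le\chi_1\le1-\chi_0\le Cr$.

**The margin error.** Suppose that $\mathcal E_1(f)<1/8$. Then $f$ misses unit margin on fewer than $N/2$ of the $4N$ atoms. So there is a set $S$ of more than $N/2$ indices at which $f$ has unit margin on both examples with $\alpha=\underline\alpha$.

Let $\mu$ be the average of $yk_x$ over these $2|S|$ examples. Then $\|f\|\,\|\mu\|\ge1$, and

$$\|\mu\|^2\le\frac1{|S|}+\frac{\chi(\underline\alpha^2)-\chi(-\underline\alpha^2)}2\le\frac2N+Cr\underline\alpha^2\le\frac{C\log^6n}{n^2}.$$

This proves part 1.

**The dynamics.** Take $\lambda_t=\lambda_*$ for $t\le n/2$ and $\lambda_t=\nu^2$ afterwards. Here $\lambda_*\le1$ is a small constant.

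Since $\sigma$ is 1-Lipschitz, $\mathbb E(f_0(x)-f_0(e_0))^2\le2^{L-1}\|x-e_0\|_2^2\le2^Lr^2$. Hence, with probability $1-o(1)$,

$$|f_0(e_0)|\le\log n,\qquad\mathbb E_{\mathcal D_n}|f_0(x)-f_0(e_0)|\le\nu .$$

Condition on such an $f_0$, and define

$$B_t=f_0(e_0)+\chi_0\sum_{u<t}\lambda_up_uy_u,\qquad M_t=\chi_1\sum_{u<t}\lambda_up_u\alpha_u .$$

Then $0\le\overline\alpha M_t\le Crn\overline\alpha^2=C$. Given the past, the index $j_t$ is new except with probability at most $n/N$. When it is new, the terms of $\chi$ of degree two and higher contribute at most $Cnr\overline\alpha^4=Cr$. Therefore

$$z_t=y_tB_t+\alpha_tM_t+y_t\big(f_0(x_t)-f_0(e_0)\big)+O(r).\tag{C.1}$$

This also holds for a fresh test example at time $n+1$. It implies

$$\mathbb E[p_ty_t\mid\text{past}]=\tfrac12\mathbb E_\alpha\big[p(\alpha M_t+B_t)-p(\alpha M_t-B_t)\big]+O(\nu).$$

Since $\alpha M_t\in[0,C]$, the main term has the sign of $-B_t$ and magnitude at least $c\min\{|B_t|,1\}$.

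**The bias.** Let $V_t=\cosh B_t-1$. For $|\delta|\le1$, we have $\cosh(B+\delta)\le\cosh B+\delta\sinh B+\delta^2\cosh B$. Hence

$$\mathbb E[V_{t+1}\mid\text{past}]\le V_t+\chi_0\lambda_t|\sinh B_t|\big(C\nu-c\min\{|B_t|,1\}\big)+\lambda_t^2(V_t+1).$$

If $|B_t|$ exceeds a large constant multiple of $\nu$, the middle term is at most $-c\lambda_tV_t$, because $|\sinh B|\min\{|B|,1\}\ge\cosh B-1$. Otherwise, the middle term is $O(\lambda_t\nu^2)$ and $V_t=O(\nu^2)$. None of these constants depends on $\lambda_*$. For $\lambda_*$ small enough, we conclude that

$$\mathbb EV_{t+1}\le(1-c\lambda_t)\,\mathbb EV_t+C\lambda_t(\nu^2+\lambda_t).$$

Since $V_1\le n$, the first phase gives $\mathbb EV_t\le C$ for $n/4\le t\le n/2+1$. The second phase then gives

$$\mathbb EB_{n+1}^2\le2\,\mathbb EV_{n+1}\le Ce^{-c\log^2n}+C\nu^2\le C\nu^2 .$$

**The signal.** By (C.1), the margins $z_t$ are bounded in probability, uniformly over $n/4<t\le n/2$. So $\mathbb P(p_t<1/\log n)=o(1)$ uniformly in this range. By Markov's inequality and the law of large numbers, with probability $1-o(1)$ at least $n/10$ of these steps have both $\alpha_t=\overline\alpha$ and $p_t\ge1/\log n$. On that event,

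$$\underline\alpha M_{n+1}\ge\frac{c\,r\,\overline\alpha\,\underline\alpha\,n}{\log n}=c\,\nu\log n .$$

At $t=n+1$, all other terms in (C.1) are $O(\nu)$ in probability. Removing the conditioning on $f_0$ gives $\mathbb E\mathcal E_\nu(f_{n+1})\to0$. Lemma 4.2 with $s=\nu$ and $\zeta=1/n$ proves part 2. ∎
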